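\documentclass{birkjour}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cD{{\mathcal D}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\co{\operatorname{co}}
\def\cone{\operatorname{cone}}
\def\corad{\operatorname{co-rad}}
\def\AMin{\operatorname{AMin}}

\begin{document}

\title[Bishop-Phelps versus Arbitrary Scalarizations]{Bishop-Phelps versus Arbitrary Scalarizations for Approximate Solutions in Vector Optimization: B-Convexity and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare Bishop-Phelps scalarizations of $\varepsilon$-efficiency, taken in an equivalent norm, with arbitrary scalarizations. The feasible set is bounded, and the co-radiant set is only required to lie at positive distance from the origin. In a B-convex space, every point obtained at tolerance $\varepsilon$ by any scalarization of a fixed $\delta$-neighborhood of the co-radiant set is also obtained by a Bishop-Phelps functional, at a tolerance which tends to zero with $\varepsilon$. This property characterizes B-convexity. For $1<p\leq2$, a tolerance $O(\varepsilon^{(p-1)/(2p-1)})$ always suffices if and only if any $N$ vectors in the unit ball have a signed sum of norm $O(N^{1/p})$. In infinite-dimensional Hilbert spaces the sharp order is $\varepsilon^{1/3}$. For co-radiant sets with a norm base in a B-convex space we obtain the order $\varepsilon$, and a separation theorem in an equivalent norm in which transitivity and a margin replace the strict separation property.
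\end{abstract}

\maketitle

\section{Introduction}

Each notion of approximate solution in vector optimization specifies which improvements are large enough to matter. Guti\'errez, Jim\'enez and Novo \cite{GJN06} showed that the classical notions can all be described by a co-radiant set $\cC$: a point $x_0$ of a feasible set $A$ is $\varepsilon$-efficient if $x_0-\varepsilon\cC$ does not meet $A$. The set $\cC$ need not be convex, and several natural choices are not.

Such points are usually found by scalarization, that is, by approximately minimizing a real function whose approximate minimizers are guaranteed to be $\varepsilon$-efficient. Among the simplest nonlinear candidates are the Bishop-Phelps functionals $f+\alpha\|\cdot\|$, used for cones in \cite{Kas,GMP}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} applied them to general co-radiant sets in normed spaces. They obtained sufficient conditions for $\varepsilon$-efficiency, and necessary conditions for proper $\varepsilon$-efficiency under the strict separation property (SSP). Just before their Theorem 5.5, they ask whether all $\varepsilon$-efficient points arise from these functionals. The same authors later extended the SSP-based separation theory to regular co-radiant sets, and gave a pointwise test of $\varepsilon$-efficiency through the radial profile \cite{GM26a}. They also studied separation by families of generators and by their maxima \cite{GM26b,GM26c}. General scalarizations are analysed in \cite{HHRT} for the multiplicative approximation of Pareto sets. We are not aware of an earlier comparison between Bishop-Phelps scalarizations of a co-radiant set and all its other scalarizations.

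Taken literally, the question in \cite{GM} has a negative answer, because some $\varepsilon$-efficient points are obtained by no scalarization at all (Example \ref{ex:none}). The substantial problem is therefore whether a more elaborate function, possibly nonconvex or discontinuous, can find points that Bishop-Phelps functionals cannot. We solve this problem for bounded feasible sets, under two conventions. First, the norm in the Bishop-Phelps functional may be replaced by an equivalent one. Second, the competing scalarization has a margin: it is valid for the $\delta$-neighborhood $\cC_\delta$ used in \cite{GM} to study proper efficiency, or else it is Lipschitz with a prescribed accuracy. Some margin is indispensable (Example \ref{ex:l2}).

The answer depends on the geometry of the space. In a Hilbert space, one Bishop-Phelps functional, centered at the point under consideration, obtains at tolerance $O(\varepsilon^{1/3})$ every point that any scalarization of $\cC_\delta$ obtains at tolerance $\varepsilon$. The constant depends only on $\delta$. No convexity, norm base, bounded base or SSP is needed (Theorem \ref{th:upper}). For $1<p\leq 2$, the analogous statement with exponent $(p-1)/(2p-1)$ holds exactly when $N$ vectors of the unit ball can always be given signs so that their sum is $O(N^{1/p})$. No infinite-dimensional space improves on $\varepsilon^{1/3}$ (Theorem \ref{th:rate}). Some tolerance tending to zero is always sufficient if and only if the space is B-convex (Theorem \ref{th:B}). In the remaining spaces, such as $L_1[0,1]$ and $C[0,1]$, Lipschitz scalarizations can outperform even all quasiconvex ones. For Banach spaces, B-convexity is also equivalent to the convergence of the points obtained by scalarizing $\cC_\delta$ to the exact efficient set, whenever $\cC$ has a norm base and $A$ is closed and bounded.

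The proofs draw on several known ideas. The approximate Carath\'eodory theorem goes back to Maurey \cite{Pis}, and its proof by vector balancing follows \cite{LSV,RR}. Its qualitative connection with B-convexity appears in Bruck \cite{Bru} and in Artstein and Kadets \cite{AK}; see \cite{IK} for optimality and for estimates by infratype. We also use the pigeonhole method of partial coloring \cite{JBeck}, and Petschke's idea \cite{Pet} of renorming so that a cone becomes a Bishop-Phelps cone. Our contribution is the comparison of scalarizations, with its sharp exponent and its converse.

Section \ref{s:not} fixes the terminology, and Section \ref{s:bal} contains the facts on vector balancing that we need. In Section \ref{s:sep} we prove a separation theorem for co-radiant sets and construct the examples used in all the converse statements. The results on scalarization are stated and proved in Section \ref{s:scal}.

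\section{Notation and Basic Terminology}\label{s:not}

The letter $X$ stands for a nonzero real normed space, with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. For $S\subset X$ we write $\co(S)$, $\overline{\co}(S)$, $\operatorname{int}(S)$ and $\cone(S)$ for the convex hull, the closed convex hull, the interior and the generated cone, and $d(x,S)$ for the distance to $S$. The set of convex combinations of at most $m$ points of $S$ is $\co_m(S)$. We put $\corad(S):=\{ts: t\geq1,\ s\in S\}$. This set is convex whenever $S$ is.

A set $\cC$ is co-radiant if $\corad(\cC)=\cC$. All our co-radiant sets are nonempty and do not contain $0$. Following \cite{GM}, we write
\[
\cC(\varepsilon):=\varepsilon\cC,\qquad d_\cC:=d(0,\cC),\qquad \cC_\delta:=\corad(\cC+\delta B_X),
\]
for $\varepsilon>0$ and $0<\delta<d_\cC$. Observe that $\cC(\varepsilon')\subset\cC(\varepsilon)$ if $\varepsilon'\geq\varepsilon$, and that
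\begin{equation}\label{eq:half}
\cC_{\delta/2}+\tfrac{\delta}{2}B_X\subset\cC_\delta .
\end{equation}
The set $\cC$ has a norm base of radius $t$ if $tc/\|c\|\in\cC$ for all $c\in\cC$. In that case $\cC=\corad(\cC\cap tB_X)$. We call a co-radiant set $\cK$ transitive if $\cK+\cK\subset\cK$.

Given $A\subset X$, a convex cone $P$, a function $\varphi$ and $\lambda>0$, let
\begin{align*}
AE(A,\cC,\varepsilon)&:=\{x_0\in A: (x_0-A)\cap\cC(\varepsilon)=\emptyset\},\\
E(A,P)&:=\{x_0\in A: A\cap(x_0-P)=\{x_0\}\},\\
\AMin(\varphi,A,\lambda)&:=\{x_0\in A:\varphi(x_0)\leq\varphi(x)+\lambda,\ \forall x\in A\}.
\end{align*}
The ordering cone associated with $\cC$ is $P_\cC:=\overline{\co}(\cone(\cC))$.

A \emph{Bishop-Phelps triple} $(|\cdot|,f,\alpha)$ consists of an equivalent norm $|\cdot|$ on $X$, a functional $f\in X^*$ and a number $0<\alpha<|f|_*$. It determines the functions
\[
p_{f,\alpha}(x):=f(x)+\alpha|x|,\qquad F_{f,\alpha}(x):=f(x)-\alpha|x|=-p_{f,\alpha}(-x).
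\]
Balls, distances and Lipschitz constants always refer to the original norm.

\section{Some Preliminary Results Regarding Vector Balancing}\label{s:bal}

This section relates two sequences attached to a normed space. One measures cancellation in signed sums, and the other measures approximation by short convex combinations.

\begin{defi}
For a normed space $Y$ and $N,m\in\N$, let
\begin{align*}
\beta_N(Y)&:=\sup_{x_1,\dots,x_N\in B_Y}\ \min_{\xi\in\{-1,1\}^N}\Big\|\sum_{i=1}^N\xi_ix_i\Big\|,\\
\kappa_m(Y)&:=\sup\{d(z,\co_m(D)): D\subset B_Y\text{ finite},\ z\in\co(D)\}.
\end{align*}
The space is B-convex \cite{ABeck} if $\beta_N(Y)<N$ for some $N$. For $1<p\leq\infty$, it has property $(B_p)$ with constant $\gamma\geq1$ if $\beta_N(Y)\leq\gamma N^{1/p}$ for all $N$.
\end{defi}

From now on $q$ is the conjugate exponent of $p$, and
\[
\theta:=\frac1{q+1},\qquad\text{so that }\ \theta=\frac{p-1}{2p-1}\ \text{ when }p<\infty .
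\]

The sequence $\beta_N$ is nondecreasing, and balancing in groups gives $\beta_{MN}\leq\beta_M\beta_N$. Hence a space is B-convex if and only if it has $(B_p)$ for some $p\in(1,2]$. Rademacher type $p$ implies $(B_p)$. In particular, Hilbert spaces have $(B_2)$ with $\gamma=1$, and $L_s$ has $(B_{\min\{s,2\}})$ for $1<s<\infty$. An $n$-dimensional space has $(B_\infty)$ with $\gamma=n$: an extreme point of $\{a\in[-1,1]^N:\sum a_ix_i=0\}$ has at most $n$ coordinates in $(-1,1)$, and we round them to the nearest sign.

The next lemma is a known form of the approximate Carath\'eodory theorem (compare \cite[Theorem 2]{RR}). We prove it to fix the constant.

\begin{lemma}\label{l:car}
Let $X$ have $(B_p)$ with constant $\gamma$, let $H\subset rB_X$, $y\in\co(H)$ and $N\in\N$. Then there exist $h_1,\dots,h_N\in H$ with
\[
\Big\|y-\frac1N\sum_{i=1}^Nh_i\Big\|\leq 3q\gamma rN^{-1/q}.
\]
\end{lemma}

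\begin{proof}
Given a list $h_1,\dots,h_{2n}$ in $H$, choose signs with $\|\sum_{i\leq n}\xi_i(h_{2i}-h_{2i-1})\|\leq2r\beta_n(X)$. From each pair keep the point that receives the sign $+$. The average of the list changes by at most $r\beta_n(X)/n\leq\gamma rn^{-1/q}$.

For large $k$ there is a list of $2^kN$ points of $H$ whose average is within $q\gamma rN^{-1/q}$ of $y$. Halving it $k$ times changes the average by at most $\gamma rN^{-1/q}(1-2^{-1/q})^{-1}\leq2q\gamma rN^{-1/q}$.
\end{proof}

The elements of a co-radiant set can be dilated by real factors. For this reason we need a converse which allows arbitrary convex weights.

\begin{lemma}\label{l:conv}
Let $Y$ be a normed space.
\begin{itemize}
\item[(i)] If $N\geq400$ and $m=\lfloor N/400\rfloor$, then
\[
\beta_N(Y)\leq N\kappa_m(Y)+\beta_m(Y)+\beta_{\lfloor 3N/4\rfloor}(Y).
\]
\item[(ii)] If $Y$ is a closed subspace of codimension one in a normed space $Z$, then $\beta_N(Z)\leq6\beta_N(Y)+5$ for all $N$.
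\end{itemize}
\end{lemma}

\begin{proof}
(i) We first recall the rounding argument of \cite{LSV}. Given $y_1,\dots,y_m\in B_Y$ and real numbers $a_i$, there are integers $k_i$ with
\begin{equation}\label{eq:round}
|k_i-a_i|\leq1,\qquad\Big\|\sum_{i=1}^m(a_i-k_i)y_i\Big\|\leq\beta_m(Y).
\end{equation}
Indeed, by translation and approximation we may suppose that all $a_i$ lie in $[0,1]\cap2^{-j}\mathbb Z$. Add $\pm2^{-j}$, with balancing signs, to those which are odd multiples of $2^{-j}$. The new coefficients lie in $[0,1]\cap2^{-j+1}\mathbb Z$, and the error is at most $2^{-j}\beta_m(Y)$. Iteration gives \eqref{eq:round}.

Now fix $x_1,\dots,x_N\in B_Y$. For $\xi\in\{-1,1\}^N$, the vector $\frac1N\sum\xi_ix_i$ is within $\kappa_m(Y)$ of a convex combination of at most $m$ of the $\xi_ix_i$. Multiplying by $N$ and applying \eqref{eq:round}, we obtain $k(\xi)\in\mathbb Z^N$, with at most $m$ nonzero coordinates and $\sum|k_i(\xi)|\leq2N$, such that
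\[
\Big\|\sum_i\xi_ix_i-\sum_ik_i(\xi)x_i\Big\|\leq N\kappa_m(Y)+\beta_m(Y).
\]
Since $N/m\leq800$, the number of possible values of $k(\xi)$ is at most
\[
\binom Nm2^m\binom{2N+m}{m}\leq\Big(\frac{6e^2N^2}{m^2}\Big)^m\leq e^{18m}<e^{N/8}.
\]
Thus some value is taken more than $2^Ne^{-N/8}$ times. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So there are $\xi,\xi'$ with $k(\xi)=k(\xi')$ such that $J:=\{i:\xi_i\neq\xi_i'\}$ has more than $N/4$ elements. Then
\[
\Big\|\sum_{i\in J}\xi_ix_i\Big\|=\frac12\Big\|\sum_i(\xi_i-\xi_i')x_i\Big\|\leq N\kappa_m(Y)+\beta_m(Y).
\]
It remains to balance the fewer than $3N/4$ vectors with $i\notin J$.

(ii) Write $Y=\ker g$ with $g\in S_{Z^*}$, and take $v$ with $g(v)=1$ and $\|v\|\leq2$. Given $x_1,\dots,x_N\in B_Z$, order them so that $g(x_i)$ is nondecreasing, and put $y_i:=x_i-g(x_i)v\in3B_Y$. Choose signs which balance the differences $y_{2i}-y_{2i-1}$. As $\sum_i g(x_{2i}-x_{2i-1})\leq2$, the corresponding signed sum of the $x_{2i}-x_{2i-1}$ has norm at most $6\beta_N(Y)+4$. At most one vector is unpaired.
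\end{proof}

\begin{prop}\label{p:kappa}
Let $Y$ be a closed subspace of finite codimension in $X$.
\begin{itemize}
\item[(i)] If $X$ is not B-convex, then $\kappa_m(Y)>1/5$ for all $m$.
\item[(ii)] If $1<p\leq2$ and $X$ fails $(B_p)$, then $\sup_m m^{1/q}\kappa_m(Y)=\infty$.
\item[(iii)] If $\dim X=\infty$, then $\kappa_m(Y)\geq1/(4\sqrt m)$ for all $m$.
\end{itemize}
\end{prop}

\begin{proof}
By Lemma \ref{l:conv}(ii), each property $(B_p)$ passes from $Y$ to $X$.

(i) The space $Y$ is not B-convex, so $\beta_N(Y)=N$ for all $N$. Lemma \ref{l:conv}(i) with $N=400m$ gives $\kappa_m(Y)\geq1-\frac1{400}-\frac34>\frac15$.

(ii) Suppose that $\kappa_m(Y)\leq Lm^{-1/q}$ for all $m$, and put $\gamma:=\max\{20,400L\}$. Then $\beta_N(Y)\leq N\leq\gamma N^{1/p}$ for $N<400$. For $N\geq400$, induction and Lemma \ref{l:conv}(i) yield
\[
\beta_N(Y)\leq\Big(\sqrt{800}\,L+\frac{\gamma}{20}+\frac{\sqrt3}{2}\gamma\Big)N^{1/p}\leq\gamma N^{1/p}.
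\]
So $Y$, and hence $X$, has $(B_p)$.

(iii) By Dvoretzky's theorem there are $y_1,\dots,y_{2m}\in Y$ with $\frac12\|a\|_2\leq\|\sum a_iy_i\|\leq\|a\|_2$ for all $a\in\R^{2m}$. Their average is at distance at least $\frac12\cdot\frac{\sqrt m}{2m}$ from the span of any $m$ of them.
\end{proof}

\section{Separation Theorems for Transitive Co-Radiant Sets}\label{s:sep}

The following theorem has the same form as \cite[Theorem 4.9]{GM}. The SSP is replaced by transitivity of the larger set together with a margin, and the norm is allowed to change. Neither set is assumed convex, and $\cK$ need not have a norm base.

\begin{theo}\label{th:sep}
Let $X$ have $(B_p)$ with constant $\gamma$. Let $\cC$ be a co-radiant set with a norm base of radius $t$, and let $\cK$ be a transitive co-radiant set containing $\cC+\delta B_X$ for some $\delta>0$. Put $N:=\lceil(12q\gamma t/\delta)^q\rceil$. Then there is a Bishop-Phelps triple such that
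\[
f(y')-\alpha|y'|<\tfrac12<f(y)-\alpha|y|
\]
for all $0<\eta<1/(2N)$, $y'\in X\setminus\operatorname{int}(\cK(\eta))$ and $y\in\overline{\co}(\cC)$.
\end{theo}

We prepare the proof with two lemmas, stated in the generality required by the next section. The first one writes a long vector of the convex hull as a sum of admissible steps which follow a segment.

\begin{lemma}\label{l:walk}
Let $X$ have $(B_p)$ with constant $\gamma$. Let $\cD$ be co-radiant, let $Q$ be a convex cone with $\cD+Q\subset\cD$, and put $H:=\cD\cap rB_X$. Assume that $r,\sigma>0$ and $N\in\N$ satisfy
\begin{equation}\label{eq:N}
12q\gamma r\leq\sigma N^{1/q}.
\end{equation}
If $s\geq N$ and $z\in s(\co(H)+Q+\frac\sigma4B_X)$, then $z=v_1+\dots+v_k$ for some $k\geq N$ and $v_j\in\cD+\sigma B_X$, with every partial sum within $N(2r+\sigma)$ of the segment $[0,z]$.
\end{lemma}

\begin{proof}
Write $z=s(y+u+b)$ with $y\in\co(H)$, $u\in Q$ and $\|b\|\leq\sigma/4$. By Lemma \ref{l:car} and \eqref{eq:N}, there are $h_i\in H$ such that $w:=y-\frac1N\sum_{i\le N} h_i$ satisfies $\|w\|\leq\sigma/4$. Put $m:=\lfloor s/N\rfloor$ and $\tau:=s/(mN)\in[1,2)$, and define
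\[
v_i:=\tau h_i+\tau(w+b)\quad(i<N),\qquad v_N:=\tau h_N+\tau Nu+\tau(w+b).
\]
These vectors belong to $\cD+\sigma B_X$, their sum is $z/m$, and $\|v_i\|\leq2r+\sigma$ for $i<N$. Repeat this block $m$ times. After each complete block the partial sum lies on $[0,z]$, and within a block it moves by at most $(N-1)(2r+\sigma)$ before the last step.
\end{proof}

The second lemma adapts the renorming idea of \cite{Pet} to co-radiant sets.

\begin{lemma}\label{l:BP}
Let $G\subset X$ be nonempty, bounded and convex, with $d(0,G)\geq2\rho>0$. Then there is a Bishop-Phelps triple such that:
\begin{itemize}
\item[(i)] $F_{f,\alpha}\geq1$ on $G$;
\item[(ii)] if $F_{f,\alpha}(x)>s_0>0$, then $x\in s(G+\rho B_X)$ for some $s>s_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\alpha:=1/\rho$ and
\[
\nu(x):=\sup\{s-\alpha\|x-sy\|: s\geq0,\ y\in G\}.
\]
Since $\alpha\|sy\|\geq2s$, we have $|\nu(x)|\leq\alpha\|x\|$. The function $\nu$ is positively homogeneous, and it is superadditive because $G$ is convex. Clearly $\nu\geq1$ on $G$. If $\nu(x)>s_0>0$, there are $s>s_0$ and $y\in G$ with $\|x-sy\|<\rho s$.

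By separation there is $g\in S_{X^*}$ with $g\geq2\rho$ on $G$. As $G$ is bounded, a positive multiple $f$ of $g$ satisfies $f(y)\geq2\alpha\|y\|$ for all $y\in G$. The function $h:=f-\nu$ is sublinear and bounded on $B_X$. Hence
\[
|x|:=\alpha^{-1}\max\{h(x),\,h(-x),\,\alpha\|x\|\}
\]
is an equivalent norm. We have $f-\alpha|\cdot|\leq\nu$, which proves (ii). For $y\in G$ we have $h(y)\geq\alpha\|y\|$ and $h(-y)\leq0$, so $f(y)-\alpha|y|=\nu(y)\geq1$. This proves (i), and also that $\alpha<|f|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sep}]
Let $G:=\co(\cC\cap tB_X)$. Lemma \ref{l:walk}, with $Q=\{0\}$, and transitivity give $s(G+\frac\delta4B_X)\subset\cK$ for all $s\geq N$. Since $0\notin\cK$, it follows that $d(0,G)\geq\delta/4$. Apply Lemma \ref{l:BP} with $\rho=\delta/8$. Then $F_{f,\alpha}\geq1$ on the convex set $\corad(G)\supset\cC$, and hence on $\overline{\co}(\cC)$. Moreover, the open set $\{F_{f,\alpha}>N\eta\}$ is contained in $\cK(\eta)$. Thus $F_{f,\alpha}\leq N\eta<1/2$ outside $\operatorname{int}(\cK(\eta))$.
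\end{proof}

We turn to the opposite direction. The next construction assembles a sequence of finite configurations into one co-radiant set, one Lipschitz function and one feasible set. This allows us to prove the converse statements without assuming any uniformity in these data.

\begin{prop}\label{p:bad}
Let $\Gamma_n\subset\N\times(0,1]$ for $n\in\N$. Suppose that for every $n$ and every closed subspace $Y\subset X$ of finite codimension there is $(m,a)\in\Gamma_n$ with $\kappa_m(Y)>a$. Then there exist pairs $(m_n,a_n)\in\Gamma_n$, a co-radiant set $\cC$ with $d_\cC\geq1$, a $13$-Lipschitz function $\Phi:X\to\R$ with $\Phi(0)=0$, and points $w_n,w_n'\in B_X$, all at mutual distances at least $1/5$, with the following properties. Put
\[
A:=\{w_n,w_n':n\in\N\},\qquad\varepsilon_n:=\frac{2a_n}{5m_n}.
\]
\begin{itemize}
\item[(a)] $\Phi$ is subadditive, $\Phi(tx)\leq t\Phi(x)$ for $t\geq1$, and $\Phi(-c)\leq-1/2$ for $c\in\cC_{1/26}$.
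\item[(b)] $\Phi((x-w_n)/\varepsilon_n)\geq0$ for all $x\in A$ and all $n$.
\item[(c)] $w_n'\in\co\big((w_n-\cC(a_n/5))\cap B_X\big)$ for all $n$.
\item[(d)] If $\inf_na_n>0$, then $\cC$ has a norm base.
\end{itemize}
\end{prop}

\begin{proof}
The hypothesis forces $\dim X=\infty$. We use the Krein-Krasnosel'skii-Milman lemma \cite[Lemma 2.c.8]{LT}: if $U,V$ are finite-dimensional subspaces with $\dim U>\dim V$, there is $u\in U$ with $\|u\|=d(u,V)=1$.

Fix $u_0\in S_X$ and $g\in S_{X^*}$ with $g(u_0)=1$. We proceed by induction on $n\geq1$. Put $Y_n:=\ker g\cap\bigcap_{1\leq k<n}\ker u_k^*$. Choose $(m_n,a_n)\in\Gamma_n$, a finite set $D_n\subset B_{Y_n}$ and $z_n\in\co(D_n)$ with
\begin{equation}\label{eq:far}
d(z_n,\co_{m_n}(D_n))\geq a_n .
\end{equation}
Let $V_n$ be the span of $u_0,\dots,u_{n-1}$ and $D_1\cup\dots\cup D_n$. Choose a unit vector $u_n\in Y_n$ with $d(u_n,V_n)=1$, and then $u_n^*\in S_{X^*}$ which vanishes on $V_n$ and satisfies $u_n^*(u_n)=1$. With these choices, all the functionals vanish on every $D_k$, the functional $g$ vanishes on $u_k$ for $k\geq1$, and $u_n^*(u_k)=0$ for $k\neq n$.

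Put $v_n:=u_0+u_n$ and
\begin{gather*}
H_n:=a_n^{-1}(v_n+D_n),\qquad\cC:=\corad\Big(\bigcup_nH_n\Big),\\
w_n:=\tfrac45u_n,\qquad w_n':=w_n-\tfrac15(v_n+z_n).
\end{gather*}
Since $g\geq1$ on $\cC$, we have $d_\cC\geq1$. The points $w_n-\frac15(v_n+y)=\frac15(3u_n-u_0-y)$, $y\in D_n$, lie in $B_X$, and this gives (c). Assertion (d) holds because $H_n\subset(3/a_n)B_X$. The bound on mutual distances follows by evaluating $g$ and the $u_n^*$.

Call $(S,T)\in X\times\R$ admissible if $S=\sum_jt_jc_j$ and $T=\sum_jt_j$, where the sums are finite, possibly empty, $t_j\geq1$ and $c_j\in\bigcup_nH_n$. For such a pair,
\begin{equation}\label{eq:ST}
T\leq g(S),\qquad\|S\|\leq3g(S).
\end{equation}
Define
\[
\Phi(x):=\inf\{13\|x+S\|-T:(S,T)\text{ admissible}\}.
\]
By \eqref{eq:ST}, $g(x)\leq\Phi(x)\leq13\|x\|$. So $\Phi$ is finite and $13$-Lipschitz, and $\Phi(0)=0$. Admissible pairs are stable under sums and under multiplication by $t\geq1$, which gives the first two claims in (a). If $c\in\cC$, $t\geq1$ and $\|b\|\leq1/26$, then $(tc,T)$ is admissible for some $T\geq t$. Therefore $\Phi(-t(c+b))\leq t/2-t\leq-1/2$, and (a) is proved.

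To prove (b), fix $n$ and an admissible pair $(S,T)$. Put $x':=(x-w_n)/\varepsilon_n$ and $R:=x'+S$. We must show that $T\leq13\|R\|$. The case $x=w_n$ follows from \eqref{eq:ST}, and two cases remain.

\emph{Case 1: $x\in\{w_k,w_k'\}$ with $k\neq n$.} Here $u_n^*(x-w_n)=-4/5$ and $|g(x-w_n)|\leq1/5$, so $\|x'\|\geq4|g(x')|$. Since $g(S)\leq\|R\|+|g(x')|$, we get from \eqref{eq:ST}
\[
4|g(x')|\leq\|x'\|\leq\|R\|+3g(S)\leq4\|R\|+3|g(x')|.
\]
Hence $|g(x')|\leq4\|R\|$ and $T\leq g(S)\leq5\|R\|$.

\emph{Case 2: $x=w_n'$.} Now $x'=-\mu(v_n+z_n)$ with $\mu:=m_n/(2a_n)$. Split $S=S_1+S_2$, where $S_1$ collects the terms with $c_j\in H_n$, and put $\pi_i:=g(S_i)$. Then $u_n^*(R)=\pi_1-\mu$ and $g(R)=\pi_1+\pi_2-\mu$. Consequently,
\[
|\pi_1-\mu|\leq\|R\|,\qquad\pi_2\leq2\|R\|,\qquad T\leq a_n\pi_1+\pi_2\leq a_n\mu+3\|R\|.
\]
It suffices to check that $a_n\mu\leq10\|R\|$. This is clear if $\|R\|\geq\mu$. Otherwise $0<\pi_1<2\mu$. The weights $t_j\geq1$ occurring in $S_1$ add up to $a_n\pi_1<m_n$, so $S_1$ has fewer than $m_n$ terms. Thus $S_1=\pi_1(v_n+y)$ with $y\in\co_{m_n}(D_n)$, and
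\[
\mu(y-z_n)=R-(\pi_1-\mu)(v_n+y)-S_2 .
\]
The right-hand side has norm at most $\|R\|+3\|R\|+6\|R\|$. The desired inequality now follows from \eqref{eq:far}.
\end{proof}

\begin{theo}\label{th:nosep}
If $X$ is not B-convex, there exist a co-radiant set $\cC$ with a norm base and a transitive co-radiant set $\cK\supset\cC+\frac1{26}B_X$ such that $\co(\cC)\not\subset\cK(\eta)$ for every $\eta>0$.
\end{theo}

\begin{proof}
By Proposition \ref{p:kappa}(i), we may apply Proposition \ref{p:bad} with $\Gamma_n=\{(n,1/5)\}$. The set $\cC$ has a norm base by (d). By (a), $\cK:=\{x:\Phi(-x)<0\}$ is co-radiant and transitive, and it contains $\cC_{1/26}$. The vector $25(w_n-w_n')$ belongs to $\co(\cC)$ by (c), but not to $\cK(25\varepsilon_n)$ by (b). Finally, $\cK(\eta)\subset\cK(25\varepsilon_n)$ for large $n$, since $\varepsilon_n\to0$.
\end{proof}

\section{Optimality Conditions and Comparison of Scalarizations for Approximate Solutions}\label{s:scal}

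We deal with bounded feasible sets, and after rescaling we may suppose that $A\subset B_X$. A scalarization is only required to work on the ball $2B_X$.

\begin{defi}\label{d:scal}
Let $\cC$ be co-radiant and $\varepsilon,\lambda>0$. A function $\varphi:2B_X\to\R$ is a scalarization of $\cC(\varepsilon)$ with accuracy $\lambda$ if
\[
\AMin(\varphi,A',\lambda)\subset AE(A',\cC,\varepsilon)\quad\text{for every }A'\subset2B_X .
\]
For $A\subset B_X$, we denote by $SE(A,\cC,\varepsilon)$ the union of the sets $\AMin(\varphi,A,\lambda)$ over all such pairs $(\varphi,\lambda)$. We write $SE_{qc}$ when only quasiconvex functions are allowed. We write $SE_{BP}$ when only the functions $p_{f,\alpha}(\cdot-a)$ are allowed, where $a\in X$ and $(|\cdot|,f,\alpha)$ is a Bishop-Phelps triple.
\end{defi}

Thus $SE_{BP}\subset SE_{qc}\subset SE\subset AE$. All these sets grow when $\varepsilon$ increases or $\cC$ decreases. In $SE$ no regularity is imposed on $\varphi$, which may depend on $A$ and on the point sought. Testing on two-point sets shows that Definition \ref{d:scal} is equivalent to
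\begin{equation}\label{eq:mono}
x,y\in2B_X,\quad x-y\in\cC(\varepsilon)\quad\Longrightarrow\quad\varphi(x)>\varphi(y)+\lambda .
\end{equation}

By sublinearity, $p_{f,\alpha}(x)-p_{f,\alpha}(x-c)\geq F_{f,\alpha}(c)$. Hence a point $x_0\in A$ belongs to $SE_{BP}(A,\cC,\varepsilon)$, by means of $p_{f,\alpha}(\cdot-x_0)$, as soon as
\begin{equation}\label{eq:cert}
F_{f,\alpha}>\lambda\ \text{ on }\cC(\varepsilon)\cap4B_X,\qquad F_{f,\alpha}\leq\lambda\ \text{ on }x_0-A .
\end{equation}
This is the sufficient condition in \cite[Theorem 5.5(i)]{GM}, written in an equivalent norm and restricted to the part of $\cC(\varepsilon)$ that can join two points of $2B_X$.

Three examples show what can be expected. The first gives the negative answer to the literal question of \cite{GM}.

\begin{example}\label{ex:none}
In the Euclidean plane let $\cC=\corad\{(1,0),(0,1)\}$ and $A=\{0,(-\frac12,-\frac12)\}$. Then $0\in AE(A,\cC_{1/2},\varepsilon)$ for every $\varepsilon$. However, $0\notin SE(A,\cC,\varepsilon)$ for $\varepsilon\leq1/2$, because \eqref{eq:mono} gives $\varphi(0)>\varphi(-\frac12,0)+\lambda>\varphi(-\frac12,-\frac12)+2\lambda$.
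\end{example}

\begin{example}\label{ex:l1}
In $\ell_1$ let $\cC=\{x\geq0:\max_ix_i\geq1\}$. The function $\varphi(x)=\sum_i\operatorname{sign}(x_i)\max\{|x_i|-\varepsilon/4,0\}$ is a $1$-Lipschitz scalarization of $\cC(\varepsilon)$ with accuracy $\varepsilon/3$. For $n\geq4/\varepsilon$, the origin minimizes it on $A=\{0,-\frac1n\sum_{i\leq n}e_i\}$. Yet $0\notin SE_{qc}(A,\cC,1)$, as one sees by applying \eqref{eq:mono} to $0$ and each $-e_i$.
\end{example}

\begin{example}\label{ex:l2}
In $\ell_2$ let $\cC=\{x\geq0:\|x\|\geq1\}$. On $2B_X$, the function $\varphi(x)=\frac14\sum_ix_i|x_i|$ is a $1$-Lipschitz scalarization of $\cC(\varepsilon)$ with accuracy $\varepsilon^2/9$. For $\varepsilon'\leq2$ there is no continuous convex scalarization of $\cC(\varepsilon')$, by weak lower semicontinuity and because $-\varepsilon'e_i\to0$ weakly. So a comparison theorem needs a margin or a bound on the accuracy, even in Hilbert space.
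\end{example}

We now state the main results. Recall that $\theta=1/(q+1)$.

\begin{theo}\label{th:upper}
Let $X$ have $(B_p)$ with constant $\gamma$, where $1<p\leq\infty$. Let $\cC$ be co-radiant, $A\subset B_X$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $0<\delta<d_\cC$ and $\delta\varepsilon\leq1$, then
\[
SE(A,\cC_\delta,\varepsilon)\subset SE_{BP}\big(A,\cC_{\delta/2},\,48(4q\gamma/\delta)^{1-\theta}\varepsilon^\theta\big).
\]
The set on the right also contains $AE(A,\cK,\varepsilon)$ for every transitive co-radiant set $\cK\supset\cC_\delta$.
\item[(ii)] If $\varphi$ is a $1$-Lipschitz scalarization of $\cC(\varepsilon)$ with accuracy $\lambda\leq1$, then
\[
\AMin(\varphi,A,\lambda)\subset SE_{BP}\big(A,\cC,\,48(4q\gamma/\lambda)^{1-\theta}\varepsilon\big).
\]
\end{itemize}
In both cases the Bishop-Phelps triple and its accuracy can be chosen independently of $A$, of the point, and of the given scalarization or set $\cK$.
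\end{theo}

\begin{theo}\label{th:rate}
For a normed space $X$ and $1<p\leq2$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ has $(B_p)$.
\item[(ii)] For every co-radiant set $\cC$, every $0<\delta<d_\cC$ and every $A\subset B_X$, there is $M>0$ such that, for all sufficiently small $\varepsilon$,
\[
SE(A,\cC_\delta,\varepsilon)\subset SE_{BP}\big(A,\cC,M\varepsilon^{\frac{p-1}{2p-1}}\big).
\]
\item[(iii)] Assertion (ii) holds with $SE_{qc}$ in place of $SE_{BP}$.
\end{itemize}
Moreover, in every infinite-dimensional normed space there exist $\cC$, $\delta$, $A$ as above and $\varepsilon_n\to0$ such that $SE(A,\cC_\delta,\varepsilon_n)\not\subset SE_{qc}(A,\cC,\varepsilon_n^{1/3}/12)$ for all $n$.
\end{theo}

\begin{theo}\label{th:B}
For a normed space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is B-convex.
\item[(ii)] For every co-radiant set $\cC$, $0<\delta<d_\cC$, $A\subset B_X$ and $\varepsilon'>0$, there is $\varepsilon>0$ with $SE(A,\cC_\delta,\varepsilon)\subset SE_{BP}(A,\cC,\varepsilon')$.
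\item[(iii)] Assertion (ii) holds with $SE_{qc}$ in place of $SE_{BP}$.
\end{itemize}
If $X$ is complete, they are also equivalent to:
\begin{itemize}
\item[(iv)] For every co-radiant set $\cC$ with a norm base, $0<\delta<d_\cC$, closed $A\subset B_X$ and $\varepsilon'>0$, there is $\varepsilon>0$ with $SE(A,\cC_\delta,\varepsilon)\subset E(A,P_\cC)+\varepsilon'B_X$.
\end{itemize}
\end{theo}

Assertion (iv) is a form of metric consistency, in the spirit of \cite{GJN07}.

The proofs use only one property of the points obtained by scalarization: no sequence of significant improvements leads from them back to the feasible set. Given a co-radiant set $\cD$, $\sigma>0$ and $A\subset B_X$, let $CE(A,\cD,\sigma)$ be the set of those $x_0\in A$ for which there is no chain
\begin{equation}\label{eq:chain}
x_0,x_1,\dots,x_k\in\tfrac32B_X,\quad k\geq2,\quad x_k\in A,\quad x_{j-1}-x_j\in\cD+\sigma B_X\ \ \forall j.
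\end{equation}
The points of a chain need not be distinct. In particular, $x_k=x_0$ is allowed.

\begin{lemma}\label{l:CE}
Let $\cD$ be co-radiant and $A\subset B_X$.
\begin{itemize}
\item[(i)] If $\cK$ is co-radiant and $\cD+\sigma B_X\subset\cK(\varepsilon)$, then $CE(A,\cD,\sigma)$ contains $SE(A,\cK,\varepsilon)$. If $\cK$ is transitive, it contains $AE(A,\cK,\varepsilon)$.
\item[(ii)] If $\varphi$ is a $1$-Lipschitz scalarization of $\cD$ with accuracy $\lambda\leq1$, then $\AMin(\varphi,A,\lambda)\subset CE(A,\cD,\lambda/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along a chain \eqref{eq:chain}, every scalarization of $\cK(\varepsilon)$ with accuracy $\lambda$ satisfies $\varphi(x_0)>\varphi(x_k)+k\lambda$. If $\cK$ is transitive, then $x_0-x_k\in\cK(\varepsilon)$.

(ii) Write $x_{j-1}-x_j=c+b$ with $c\in\cD$ and $\|b\|\leq\lambda/2$. Then $x_j+b\in2B_X$, and so $\varphi(x_{j-1})>\varphi(x_j+b)+\lambda\geq\varphi(x_j)+\lambda/2$. Since $k\geq2$, we get $\varphi(x_0)>\varphi(x_k)+\lambda$.
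\end{proof}

\begin{prop}\label{p:core}
In the setting of Lemma \ref{l:walk}, assume also that $N\geq2$ and $6Nr\leq1$. Let $G$ be a nonempty bounded convex subset of $\corad(\co(H)+Q)$, and suppose that $CE(A,\cD,\sigma)\neq\emptyset$ for some $A\subset B_X$. Then there is a Bishop-Phelps triple such that $F_{f,\alpha}\geq1$ on $G$ and
\[
F_{f,\alpha}\leq N\ \text{ on }x_0-A,\quad\text{for all }A\subset B_X\text{ and }x_0\in CE(A,\cD,\sigma).
\]
\end{prop}

\begin{proof}
Let $x_0\in CE(A,\cD,\sigma)$. The sequence $x_0,x_0,x_0$ is not a chain, so $0\notin\cD+\sigma B_X$. As $H\neq\emptyset$, this gives $\sigma<r$. We claim that
\begin{equation}\label{eq:miss}
(x_0-A)\cap s\big(G+\tfrac\sigma4B_X\big)=\emptyset\qquad\text{for all }s\geq N .
\end{equation}
Otherwise, for some $a\in A$, the vector $z:=x_0-a$ belongs to $s'(\co(H)+Q+\frac\sigma4B_X)$ for some $s'\geq N$. Decompose $z$ by Lemma \ref{l:walk} and put $x_j:=x_0-(v_1+\dots+v_j)$. These points are within $3Nr\leq1/2$ of $[x_0,a]\subset B_X$, and $x_k=a$. They form a chain \eqref{eq:chain}, which is impossible.

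Since $0\in x_0-A$, \eqref{eq:miss} implies $d(0,G)\geq\sigma/4$. Lemma \ref{l:BP} with $\rho=\sigma/8$ gives a triple which depends only on $G$ and $\sigma$. By \eqref{eq:miss}, it has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
In (i), put $\cD:=\cC_{\delta/2}(\varepsilon)$ and $\sigma:=\delta\varepsilon/2$. In (ii), put $\cD:=\cC(\varepsilon)$ and $\sigma:=\lambda/2$. By \eqref{eq:half} and Lemma \ref{l:CE}, all the points under consideration belong to $CE(A,\cD,\sigma)$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
CE(A,\cD,\sigma)\subset SE_{BP}\big(A,\cD,\,48(2q\gamma/\sigma)^{1-\theta}\big),
\end{equation}
with a triple and an accuracy depending only on $\cD$ and $\sigma$. We may assume that the left-hand side is nonempty for some $A$. Set
\[
N:=\big\lceil(2q\gamma/\sigma)^{1-\theta}\big\rceil,\qquad r:=\frac1{6N},\qquad H:=\cD\cap rB_X .
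\]
As $\sigma\leq1/2$, we have $2\leq N\leq2(2q\gamma/\sigma)^{1-\theta}$. Also $N^{1+1/q}\geq2q\gamma/\sigma$, which is \eqref{eq:N}. Multiplying the tolerance by $24N$ moves every element of $\cD\setminus H$ out of $4B_X$, so
\[
\cD(24N)\cap4B_X=24N\,H .
\]

If $H\neq\emptyset$, apply Proposition \ref{p:core} with $Q=\{0\}$ and $G=\co(H)$. Then $F_{f,\alpha}\geq24N>N$ on $\cD(24N)\cap4B_X$, and $F_{f,\alpha}\leq N$ on $x_0-A$ for each $x_0\in CE(A,\cD,\sigma)$. If $H=\emptyset$, both conditions hold for the original norm, any $f\in S_{X^*}$ and $\alpha=1/2$. By \eqref{eq:cert}, $x_0\in SE_{BP}(A,\cD,24N)$, and \eqref{eq:goal} follows.
\end{proof}

The rate becomes linear for co-radiant sets generated by a bounded set and a convex cone. This class contains the sets $c+Q$, with $c\in Q\setminus\{0\}$ and $Q$ a closed pointed convex cone, which define Kutateladze's notion. It also contains every co-radiant set with a norm base.

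\begin{theo}\label{th:linear}
Let $X$ have $(B_p)$ with constant $\gamma$. Let $\cC=\corad(H_0)+Q$, where $\emptyset\neq H_0\subset tB_X$ and $Q$ is a convex cone, and let $0<\delta<d_\cC$. Put $N:=\lceil(12q\gamma t/\delta)^q\rceil$, and let $0<\varepsilon\leq1/(6Nt)$ and $A\subset B_X$.
\begin{itemize}
\item[(i)] $SE(A,\cC_\delta,\varepsilon)\subset SE_{BP}(A,\cC,2N\varepsilon)$.
\item[(ii)] If $Q=\{0\}$ and $x_0\in SE(A,\cC_\delta,\varepsilon)$, the triple can be chosen so that $F_{f,\alpha}>N$ on all of $\cC(2N\varepsilon)$ and $F_{f,\alpha}\leq N$ on $x_0-A$.
\item[(iii)] If $Q=\{0\}$, $X$ is complete and $A$ is closed, then
\[
SE(A,\cC_\delta,\varepsilon)\subset E(A,P_\cC)+Nt\varepsilon B_X .
\]
\end{itemize}
\end{theo}

\begin{proof}
Put $\cD:=\cC(\varepsilon)$, $\sigma:=\delta\varepsilon$, $r:=t\varepsilon$ and $H:=\cD\cap rB_X\supset\varepsilon H_0$. Then \eqref{eq:N} holds, $6Nr\leq1$, and $N\geq2$ because $\delta<t$. Moreover, $\co(\cD)\subset\corad(\co(H)+Q)$. Let $x_0\in SE(A,\cC_\delta,\varepsilon)$. By Lemma \ref{l:CE}, $x_0\in CE(A,\cD,\sigma)$.

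(i) Apply Proposition \ref{p:core} with $G=\co(\cD\cap4B_X)$. Then $F_{f,\alpha}\geq2N$ on $\cD(2N)\cap4B_X$, and \eqref{eq:cert} applies with $\lambda=N$.

(ii) Apply Proposition \ref{p:core} with $G=\co(H)$. Since $\cD=\corad(H)$, we have $F_{f,\alpha}\geq1$ on all of $\cD$.

(iii) Take the triple from (ii). As $G\subset rB_X$ and $P_\cC\subset\overline{\cone(G)}$, we have
\[
\|x\|\leq rF_{f,\alpha}(x)\leq rf(x)\qquad\text{for all }x\in P_\cC .
\]
So every point of $A_0:=A\cap(x_0-P_\cC)$ is within $Nr$ of $x_0$. The usual Bishop-Phelps argument provides an efficient point in $A_0$. Namely, choose $y_k\in A_k$ with $f(y_k)\leq\inf_{A_k}f+2^{-k}$, and put $A_{k+1}:=A\cap(y_k-P_\cC)$. These sets are closed, nonempty and decreasing, and $A_{k+1}\subset y_k+2^{-k}rB_X$. Their intersection is a single point $y$. Since $A\cap(y-P_\cC)$ is contained in every $A_k$, we conclude that $y\in E(A,P_\cC)$.
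\end{proof}

For the converse statements we translate Proposition \ref{p:bad} into the present terminology.

\begin{lemma}\label{l:bad}
The objects given by Proposition \ref{p:bad} satisfy
\[
w_n\in SE(A,\cC_{1/26},\varepsilon_n)\setminus SE_{qc}(A,\cC,a_n/5).
\]
Furthermore, $A$ is closed and $w_n\notin E(A,P_\cC)+\frac16B_X$.
\end{lemma}

\begin{proof}
By (a), the $1$-Lipschitz function $\varphi_n(x):=\frac{\varepsilon_n}{13}\Phi((x-w_n)/\varepsilon_n)$ satisfies $\varphi_n(x)\geq\varphi_n(x-c)+\varepsilon_n/26$ for all $x\in X$ and $c\in\cC_{1/26}(\varepsilon_n)$. So it is a scalarization of $\cC_{1/26}(\varepsilon_n)$ with accuracy $\varepsilon_n/27$. By (b), $w_n$ minimizes it on $A$.

If $\psi$ is a quasiconvex scalarization of $\cC(a_n/5)$ with accuracy $\lambda$, then (c) and \eqref{eq:mono} give $\psi(w_n')<\psi(w_n)-\lambda$. Hence $w_n\notin\AMin(\psi,A,\lambda)$.

By (c) again, $w_n-w_n'\in P_\cC\setminus\{0\}$, so $w_n\notin E(A,P_\cC)$. The last two claims follow because distinct points of $A$ are at distance at least $1/5$.
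\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Theorem \ref{th:upper} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that $X$ fails $(B_p)$, and let
\[
\Gamma_n:=\{(m,nm^{-1/q}):m\in\N,\ m\geq n^q\}.
\]
Given a closed subspace $Y$ of finite codimension, Proposition \ref{p:kappa}(ii) provides $m$ with $m^{1/q}\kappa_m(Y)>2n$. Then $m\geq n^q$, because $\kappa_m(Y)\leq2$. So Proposition \ref{p:bad} applies. Since $m_n=(n/a_n)^q$, we have $\varepsilon_n\leq a_n^{q+1}n^{-q}$. Thus $\varepsilon_n\to0$ and $\varepsilon_n^\theta/a_n\to0$. For any $M$ we have $M\varepsilon_n^\theta\leq a_n/5$ when $n$ is large, and Lemma \ref{l:bad} shows that (iii) fails.

For the final assertion, use Proposition \ref{p:kappa}(iii) and $\Gamma_n=\{(n,1/(5\sqrt n))\}$. Then $\varepsilon_n=\frac2{25}n^{-3/2}$ and $a_n/5=1/(25\sqrt n)\geq\varepsilon_n^{1/3}/12$. Lemma \ref{l:bad} finishes the proof.
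\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
A B-convex space has $(B_p)$ for some $p>1$. So (i) implies (ii) by Theorem \ref{th:upper}, and (ii) implies (iii). If $X$ is complete, (i) implies (iv) by Theorem \ref{th:linear}(iii).

If $X$ is not B-convex, apply Propositions \ref{p:kappa}(i) and \ref{p:bad} with $\Gamma_n=\{(n,1/5)\}$. The resulting set $\cC$ has a norm base, and $\varepsilon_n\to0$. For every $\varepsilon>0$, the set $SE(A,\cC_{1/26},\varepsilon)$ contains $w_n$ for large $n$. By Lemma \ref{l:bad}, (iii) fails for $\varepsilon'=1/25$ and (iv) fails for $\varepsilon'=1/6$.
\end{proof}

\begin{remark}
The best exponent valid for all co-radiant sets in $L_s[0,1]$ is $1/3$ for $2\leq s<\infty$. For $1<s<2$ it is $(s-1)/(2s-1)$, since disjointly supported functions give $\beta_N\geq N^{1/s}$. No rate is available for $s=1$ or $s=\infty$. In finite dimension, Theorem \ref{th:upper} holds with $\theta=1/2$ and a constant depending on the dimension. For $n$ criteria measured in the maximum norm, random signs give $(B_2)$ with $\gamma=\sqrt{2\log(2n)}$. A tolerance $O(\delta^{-2/3}(\varepsilon\log(2n))^{1/3})$ is then sufficient in Theorem \ref{th:upper}(i).
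\end{remark}

\begin{remark}
The functions $\varphi_n$ in Lemma \ref{l:bad} are rescaled translates of one Lipschitz function. They satisfy \eqref{eq:mono} on the whole space, and their accuracy is proportional to $\varepsilon_n$. Hence the converse statements do not rely on irregular functions or on the restriction to $2B_X$ in Definition \ref{d:scal}.
\end{remark}

\end{document}
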